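# When Does a Desired Causal State Reveal Its Matching Intervention?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matching asks for the shift intervention that carries a system from a distribution $\mathrm P$ to a desired distribution $\mathrm Q$. Mean-matching algorithms use only the mean of $\mathrm Q$ and find the intervention by experiments. We ask how much of the intervention is already determined by $\mathrm P$ and a reachable $\mathrm Q$, and we answer this completely for generic shifts. For every density with locally integrable logarithm, every target set, and almost all shift values, the sparsest shift interventions that produce $\mathrm Q$, over all causal DAGs, have the true targets. The shift values and the parents of the targets are unique up to one ambiguity: exchanging two targets that are conditionally bivariate Gaussian, with a covariance that is constant up to scale. We assume no faithfulness, additive noise, smoothness or moments. In particular, one unknown generic shift of all variables identifies the whole DAG unless an edge joins two Gaussian mechanisms. We deduce that a generic shift experiment reveals exactly the parent sets of its targets. We also determine the exact number of non-adaptive experiments needed for matching, which is zero in the absence of Gaussian pairs.

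## 1 Introduction

A biologist who wants to reprogram one cell type into another usually has cells of both types at hand. Single-cell measurements therefore describe the whole expression distribution of the desired state, as well as that of the initial state. Zhang, Squires and Uhler (2021) modeled this task as the search for a *shift intervention* in an unknown causal model. Their algorithm receives both distributions, extracts the mean of the desired one, and performs experiments until it has found the *matching intervention*.

Suppose the desired state can be reached by shifting some variables. Does it then tell us which variables to shift, and by how much?

There are two reasons to doubt it. Every candidate DAG can match every mean, by Lemma 1 of Zhang et al. (2021). In a linear Gaussian model, every candidate DAG can even match the entire desired distribution, and different DAGs prescribe different interventions. We show that a local form of this Gaussian example is the only generic obstruction.

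**Contributions.** In Section 3 we classify the sparsest shift interventions that carry one distribution to another (Theorem 1). The theorem holds for every model satisfying one integrability condition; only the finitely many shift values must be generic. The targets are always identified. The shift values and the parents of the targets are identified up to explicit *Gaussian swaps*. From this we obtain the exact information in a shift experiment with known values (Theorem 2), which can far exceed the shift-interventional Markov equivalence class.

In Section 4 we give procedures that compute the identified objects. In Section 5 we show that the remaining ambiguity costs exactly $\lceil \nu/S\rceil$ non-adaptive experiments with at most $S$ targets each. Here $\nu$ is the vertex cover number of a graph of Gaussian swaps (Theorem 3). A consistent estimator is given in Appendix E.

### 1.1 Related Works

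**Causal Matching.** Zhang et al. (2021) and Shiragur et al. (2023) reduce mean matching to repeated source finding. The latter use $O(k\log p\log\omega)$ single-node experiments in expectation, for $k$ targets, $p$ nodes and clique number $\omega$. We assume more about the desired state, namely that it is a generic shift whose distribution is known. Then $k-1$ experiments always suffice, and without Gaussian pairs none are needed. Our counting argument follows the vertex cover characterization of verifying sets by Choo et al. (2022).

**Unknown Interventions.** The closest work is on root cause analysis. Li et al. (2025) identify a single shifted variable in a linear model. Guo et al. (2026) use the same nonlinear shift model as we do. They identify the target set as the sparsest support within a known Markov equivalence class, under a non-absorption assumption. They argue that this assumption is generic provided certain functions of the shifts are regular and not identically zero. Using full distributions in place of residual means, we identify the targets without that proviso and without a known equivalence class. We also determine exactly when the shift values and parents are identified.

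For recovering the graph, Rothenhäusler et al. (2015) use three environments of a linear model. Montagna (2026) and Montagna and Locatello (2026) use three environments of a nonlinear model, under faithfulness and smoothness assumptions. Those environments change the noise laws. We use two environments, related by a deterministic shift. Parent sets of targets also appear as the invariant in the Gaussian analysis of Gamella et al. (2022).

**Gaussian Exceptions.** Non-Gaussian noise identifies linear models (Shimizu et al., 2006). The remaining ambiguity was classified for linear models by Hoyer et al. (2008), and for partially linear models with Gaussian noise by Rothenhäusler et al. (2018). Theorem 1 is a classification of this kind with no restriction on the functional form. Our induction is modeled on Chickering's (1995) proof for covered edge reversals. Finding sinks from derivatives of the log-density is familiar from Rolland et al. (2022).

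## 2 Problem Setup

Let $X=(X_1,\dots,X_p)$ have a density $f$ that factorizes according to an unknown causal DAG $\mathcal G$, with no latent confounders. We write $f_A$ for the marginal density of $X_A$. Identities between densities hold almost everywhere. The following assumption is in force throughout.

**Assumption 1.** The function $\log f$ is locally integrable on $\mathbb R^p$.

Every positive continuous density satisfies it.

Since we do not assume faithfulness, we index candidate causal models by orders $\pi$ of $[p]$. Let $\mathrm{pre}_\pi(i)$ be the set of nodes before $i$. The *mechanism* of $i$ is $f(x_i\mid x_{\mathrm{pre}_\pi(i)})$, and $\mathrm{pa}_\pi(i)$ is the set of predecessors on which it depends. Thus a predecessor $j$ lies outside $\mathrm{pa}_\pi(i)$ exactly when $X_i\perp X_j\mid X_{\mathrm{pre}_\pi(i)\setminus\{j\}}$.

These parent sets define a DAG $\mathcal G_\pi$. If $\pi$ is a topological order of $\mathcal G$, then $\mathcal G_\pi$ is $\mathcal G$ without its inactive edges, and we identify the two. A mechanism is *Gaussian* if it is a normal density for almost every value of the parents. Its mean and variance may depend on the parents arbitrarily.

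Shifting by $a\in\mathbb R^p$ produces the density
$$
f^{\pi,a}(x)=\prod_{i=1}^p f\big(x_i-a_i\mid x_{\mathrm{pre}_\pi(i)}\big).
$$
In structural equations this reads $X_i=F_i(X_{\mathrm{pa}_\pi(i)},\varepsilon_i)+a_i$, with arbitrary $F_i$. The *targets* are the nodes with $a_i\ne0$. We write $\mathbb R^I$ for the space of vectors that vanish outside $I$, with its Lebesgue measure.

The desired state is *reachable* if its density is $q=f^{\pi,a}$ for a true causal order $\pi$. When means exist, $a$ is then the matching intervention for the mean of $q$. We are given $f$ and $q$ and nothing else.

An *explanation* of $q$ is a pair $(\sigma,b)$ with $f^{\sigma,b}=q$. It is *sparsest* if no explanation has fewer targets.

## 3 Identifiability

We first treat the desired state, whose shift is unknown, and then experiments, whose shifts are known. Proofs are in Appendix B.

### 3.1 Unknown Shifts

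**Definition 1.** Nodes $i,j$ form a *Gaussian pair given $K$* if
$$
(X_i,X_j)\mid X_K=z\ \sim\ \mathcal N\big(\mu(z),\,v(z)\Sigma\big)
$$
for some functions $\mu$ and $v>0$ and a constant positive definite matrix $\Sigma$ that is not diagonal.

**Definition 2.** Let $i,j$ be consecutive in an order, and let $K$ be the set of nodes before both. Swapping $i$ and $j$ is *$I$-admissible* in each of three cases:

- **(N1)** $i,j\notin I$;
- **(N2)** $X_i\perp X_j\mid X_K$;
- **(G)** $i,j\in I$, and they form a Gaussian pair given $K$.

Swaps of the first two types are *neutral*, and those of the third are *Gaussian*. Let $[\pi]_I$ be the set of orders obtained from $\pi$ by chains of $I$-admissible swaps.

Neutral swaps do not change the mechanism of any node in $I$. A Gaussian swap reverses an edge between two such nodes.

**Theorem 1.** Fix an order $\pi$ and a set $I\subseteq[p]$.

(a) For each $\sigma\in[\pi]_I$ there is a unique invertible linear map $M_\sigma$ of $\mathbb R^I$ such that $f^{\sigma,M_\sigma a}=f^{\pi,a}$ for all $a\in\mathbb R^I$. Moreover, $M_\sigma=M_\rho$ if and only if $\mathrm{pa}_\sigma(i)=\mathrm{pa}_\rho(i)$ for all $i\in I$.

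(b) For almost every $a\in\mathbb R^I$, the sparsest explanations of $f^{\pi,a}$ are exactly the pairs $(\sigma,M_\sigma a)$ with $\sigma\in[\pi]_I$. All of them have target set $I$, and distinct maps $M_\sigma$ give distinct vectors $M_\sigma a$.

We call $a$ *generic* if the conclusion of (b) holds. Two models with generic shifts that produce the same $(f,q)$ are both sparsest explanations. Conversely, every sparsest explanation of a generic shift is itself generic. So $[\pi]_I$ is exactly the identifiable class among models with generic shifts.

The proof views the shifts of $f$ on $I$ as a manifold of dimension $|I|$. Two such manifolds that meet in positive measure share a tangent space at some point. That equality is a system of linear differential equations for the log-marginals, and we show that its only normalizable solutions come from admissible swaps.

**Corollary 1.** Let $a\in\mathbb R^I$ be generic, and suppose no edge of $\mathcal G$ joins two targets that both have Gaussian mechanisms. Then every sparsest explanation has shift vector $a$ and assigns the true parents to each target. If $I=[p]$, then every explanation has shift vector $a$ and DAG $\mathcal G$.

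For two dependent variables, a generic unknown shift of both therefore identifies the causal direction if and only if $f$ is not bivariate Gaussian.

The corollary also contains the identifiability of linear non-Gaussian models, under Assumption 1. If $f$ is a linear model in two orders, then both orders explain every translate of $f$, so their DAGs coincide.

**Example 1.** Let $X_1,\varepsilon_2,\varepsilon_3$ be independent standard normal variables, and let
$$
X_2=X_1^2+e^{X_1}\varepsilon_2,\qquad X_3=X_2+\sin X_1+e^{X_1}\varepsilon_3 .
$$
A generic shift $a\in\mathbb R^3$ has exactly one other explanation. It has order $(1,3,2)$ and shifts $\big(a_1,\tfrac{a_2-a_3}{2},a_2+a_3\big)$. Now replace $e^{X_1}\varepsilon_3$ by $\varepsilon_3$. All mechanisms remain Gaussian, but the conditional covariance of $(X_2,X_3)$ is no longer constant up to scale, and the explanation becomes unique.

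**Example 2.** Neither "almost every" nor "sparsest" can be removed from Theorem 1. Let $f(x)=g(x_1)g(x_2-x_1)$, where $g$ is the Laplace density. The order $(1,2)$ with shifts $(t,-t)$ and the order $(2,1)$ with shifts $(t,0)$ both give $f(x_1-t,x_2)$. If the first order is true, this is a line of exceptional shifts. If the second is true, every nonzero shift of $X_1$ has a denser false explanation.

Under faithfulness the classification has a graphical form. Recall that an edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$.

**Corollary 2.** Let $f$ be faithful to $\mathcal G$, let $a\in\mathbb R^I$ be generic, and let $\mathcal H$ be Markov equivalent to $\mathcal G$. Then $\mathcal H$ is the DAG of a sparsest explanation if and only if it arises from $\mathcal G$ by successively reversing covered edges $i\to j$ of two kinds: either $i,j\notin I$, or $i,j\in I$ form a Gaussian pair given $\mathrm{pa}(i)$.

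### 3.2 Known Shifts

When the shift values are known, the Gaussian ambiguity disappears too.

**Theorem 2.** Fix $\pi$ and $J\subseteq[p]$. For almost every $c\in\mathbb R^J$ and every order $\sigma$,
$$
f^{\sigma,c}=f^{\pi,c}\quad\Longleftrightarrow\quad \mathrm{pa}_\sigma(j)=\mathrm{pa}_\pi(j)\ \text{ for all } j\in J .
$$
The implication from right to left holds for every $c\in\mathbb R^J$.

The shift-interventional Markov equivalence class of Zhang et al. (2021) uses the shift values only through the means of the source targets. If all nodes of a complete DAG are shifted, that class contains $(p-1)!$ DAGs, whereas Theorem 2 leaves one. Without a limit on the size of experiments, a single experiment thus determines the matching intervention for every desired mean, whether or not the desired distribution is reachable.

## 4 Algorithms

Our procedures use one population-level query. For $j\in A\subseteq[p]$, we say that *$j$ passes in $A$ with value $t$* if
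$$
q(x_j\mid x_{A\setminus\{j\}})=f(x_j-t\mid x_{A\setminus\{j\}}).
$$
At most one such $t$ exists. A query returns it or reports that there is none.

**Warm-up: Shortest Paths.** A pair $(\sigma,b)$ is an explanation exactly when each $j$ passes in $\mathrm{pre}_\sigma(j)\cup\{j\}$ with value $b_j$. Draw an arc from $A\setminus\{j\}$ to $A$ whenever $j$ passes in $A$. Give it length $0$ if the value is zero and length $1$ otherwise. The sparsest explanations are the shortest paths from $\varnothing$ to $[p]$, so $p2^{p-1}$ queries find them all.

**Peeling.** In two cases a greedy procedure suffices.

> **Algorithm 1 (Peel).** Set $A=[p]$. While $A\neq\varnothing$, find any $j$ that passes in $A$, record its value, and delete $j$ from $A$. If the shift vector $c$ is known, accept $j$ only with value $c_j$. Return the recorded values and the reverse of the deletion order.

**Proposition 1.** Peel uses at most $p(p+1)/2$ queries and has the following guarantees.

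(a) For every $J$ and almost every known $c\in\mathbb R^J$, on input $q=f^{\pi,c}$ it returns an order with the true parents at every node of $J$.

(b) Suppose no edge of $\mathcal G$ joins two Gaussian mechanisms. For almost every unknown $a\in\mathbb R^p$, on input $q=f^{\pi,a}$ it returns $a$ and a topological order of $\mathcal G$.

The proof is in Appendix C.

## 5 Theoretical Results

We now count the experiments that are still needed once $f$ and $q$ have been used. Let $q=f^{\pi,a}$, where $a\in\mathbb R^I$ is generic and $k=|I|\ge1$. The *candidates* are the sparsest explanations of $q$.

An experiment applies a chosen shift $c$ with at most $S$ targets and returns $f^{\pi,c}$. A list of experiments *determines the matching intervention* if any two candidates that predict the same outcomes have the same shift vector. We do not count the final application of that vector.

Define the *swap graph* $\mathcal R$ on $I$ by joining $i$ and $j$ if a Gaussian swap of these nodes connects two candidate orders. It is determined by $f$ and $q$. Let $\nu(\mathcal R)$ be its vertex cover number.

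**Theorem 3.** The least number of non-adaptive experiments that determine the matching intervention is
$$
\Big\lceil \frac{\nu(\mathcal R)}{S}\Big\rceil\ \le\ \Big\lceil \frac{k-1}{S}\Big\rceil .
$$
For every $k$ there is an instance on which every deterministic adaptive strategy needs $\lceil (k-1)/S\rceil$ experiments in the worst case. Both statements remain true if $f$ is faithful to $\mathcal G$ and the candidates are restricted to the Markov equivalence class of $\mathcal G$.

The proof is in Appendix D. In particular, no experiment is needed if and only if $\mathcal R$ has no edge.

For comparison, suppose the only target is the source of a clique on $m$ nodes. Finding that source from shift-interventional essential graphs takes $\lceil (m-1)/S\rceil$ experiments in the worst case (Zhang et al., 2021, Lemma 5). With the full desired distribution it takes none, even in a Gaussian model.

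## 6 Discussion

A reachable state with generic shifts determines its own targets. It also determines its shift values, except for Gaussian swaps among those targets. The experimental cost of matching is governed by these swaps alone, regardless of the size of the surrounding network.

**Limitations and Future Work.** We assume full support, acyclicity and no latent confounders. Theorems 1 and 3 need exact reachability, and it would be useful to understand nearly reachable states. The general search in Section 4 is exponential, and Proposition 1 covers only two cases. The estimator in Appendix E needs the number of targets and comes with no convergence rate. We have not evaluated these procedures numerically.

## A Preliminaries

Derivatives in $x$ are taken in the sense of generalized functions, so they exist and commute. We write $\partial_j=\partial/\partial x_j$ and call $u$ *free of $x_j$* if $\partial_ju=0$. We use two standard facts about a locally integrable function $u$.

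- If all derivatives of $u$ of order $m+1$ in some group of variables vanish, then $u$ is a polynomial of degree at most $m$ in those variables. Its coefficients are locally integrable functions of the other variables.
- If $\partial_i\partial_ju=0$ with $i\ne j$, then $u$ is the sum of a function free of $x_j$ and a function free of $x_i$.

Assumption 1 passes to marginals, because Jensen's inequality gives
$$
\int_{[0,1]^{p-|A|}}\log f(x_A,y)\,dy\ \le\ \log f_A(x_A)\ \le\ f_A(x_A).
$$
Hence the log-mechanisms $\ell_i^\pi=\log f(x_i\mid x_{\mathrm{pre}_\pi(i)})$ are locally integrable, and every $f^{\pi,a}$ satisfies Assumption 1.

The log-mechanisms of $f^{\pi,a}$ in the order $\pi$ are $\ell_i^\pi(x-a_ie_i)$. It follows that $f$ and $f^{\pi,a}$ have the same parent sets in this order, and that
$$
(f^{\pi,a})^{\pi,a'}=f^{\pi,a+a'}.
$$
The map $a\mapsto f^{\pi,a}$ is injective, since no density on $\mathbb R$ is periodic. We also have
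$$
\log f^{\pi,a}(x)=\log f(x)+\sum_{i:\,a_i\neq0}\big[\ell_i^\pi(x-a_ie_i)-\ell_i^\pi(x)\big].\tag{1}
$$
Since $\ell_i^\pi=\log f(x_i\mid x_{\mathrm{pa}_\pi(i)})$, the density $f^{\pi,a}$ depends on $\pi$ only through the parents of the targets.

Define the *scores* and their spans by
$$
s_i^\pi(f)=\partial_i\ell_i^\pi=\partial_i\log f_{\mathrm{pre}_\pi(i)\cup\{i\}},\qquad W_I^\pi(f)=\operatorname{span}\{s_i^\pi(f):i\in I\}.
$$
Paired with any test function, $\log f^{\pi,a}$ is smooth in $a$, and
$$
\frac{\partial}{\partial a_i}\log f^{\pi,a}=-s_i^\pi(f^{\pi,a}).\tag{2}
$$

**Lemma 1.** The scores have the following properties.

(a) $\partial_is_i^\pi\neq0$.

(b) For $j\ne i$, we have $\partial_js_i^\pi\ne0$ if and only if $j\in\mathrm{pa}_\pi(i)$.

(c) Let $w=\sum_ic_is_i^\pi$, and let $t$ be the last node with $c_t\neq0$. Then $t$ is the last node with $\partial_tw\ne0$, and $\partial_tw=c_t\partial_ts_t^\pi$. In particular, the scores are linearly independent.

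*Proof.* (a) Otherwise $\ell_i^\pi$ is affine in $x_i$, and its exponential is not integrable.

(b) If $j$ is not a parent, then $\ell_i^\pi$ is free of $x_j$. Conversely, suppose $\partial_j\partial_i\ell_i^\pi=0$. Write $\ell_i^\pi=u+v$, with $u$ free of $x_j$ and $v$ free of $x_i$. Normalization gives $v=-\log\int e^u\,dx_i$, so $v$ is also free of $x_j$.

(c) Each score is free of all later variables. Now apply (a). ∎

## B Proof of Identifiability

### B.1 Three Lemmas

**Lemma 2 (swaps).** Let $\sigma$ arise from $\pi$ by one swap that is $I$-admissible for $f$. Then there is an invertible linear map $M$ with $f^{\sigma,Ma}=f^{\pi,a}$ for all $a\in\mathbb R^I$. The swap is also $I$-admissible for each of these densities, and $W_I^\sigma(f)=W_I^\pi(f)$.

*Proof.* Let $i$ precede $j$ in $\pi$. The other mechanisms are the same in both orders, so it suffices to compare the conditional laws of $(X_i,X_j)$ given $X_K$.

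In case (N1), neither shift changes this law. In case (N2), both orders translate its two independent coordinates separately. In both cases we take $M$ to be the identity.

In case (G), let $\beta=\Sigma_{ij}/\Sigma_{ii}$ and $\gamma=\Sigma_{ij}/\Sigma_{jj}$. These regression coefficients do not depend on $X_K$. Shifting by $a$ in the order $\pi$ translates the conditional law by $(a_i,\ a_j+\beta a_i)$. Shifting by $b$ in the order $\sigma$ translates it by $(b_i+\gamma b_j,\ b_j)$. The two agree when
$$
b_j=a_j+\beta a_i,\qquad b_i=a_i-\gamma b_j ,
$$
which defines a linear map of determinant one.

In each case the defining property of the swap survives the shift. Differentiating $\log f^{\sigma,Ma}=\log f^{\pi,a}$ at $a=0$ and using (2) gives the equality of spans. ∎

**Lemma 3 (Gaussian pairs).** Let $L(x,y,z)$ be a locally integrable log-density, with $x,y\in\mathbb R$. Suppose
$$
\partial_x\partial_yL=c\,\partial_x^2L=d\,\partial_y^2L
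$$
for nonzero constants $c,d$. Then the first two coordinates form a Gaussian pair given the others.

*Proof.* Put $h=\partial_x\partial_yL$.

Suppose first that $cd=1$, and let $D=\partial_y-c\,\partial_x$. Then $\partial_xDL=\partial_yDL=0$, so $D^2L=0$. Thus $L$ is affine on almost every line in the direction $(-c,1,0)$. The integral of $e^L$ over each such line is infinite, contradicting Fubini's theorem.

Hence $cd\neq1$. The hypothesis gives $\partial_yh=c\,\partial_xh$ and $\partial_xh=d\,\partial_yh$, so $\partial_xh=\partial_yh=0$. Therefore $L$ is quadratic in $(x,y)$, with Hessian
$$
h(z)\begin{pmatrix}1/c&1\\1&1/d\end{pmatrix}.
$$
Integrability forces this Hessian to be negative definite for almost every $z$. The conditional law is thus normal, and its covariance is a positive multiple of one fixed matrix that is not diagonal. ∎

**Lemma 4 (tangent spaces).** Let $\Phi(a)$, $a\in\mathbb R^k$, and $\Psi(b)$, $b\in\mathbb R^l$, be families of generalized functions whose pairings with every test function are $C^1$. Suppose the $l$ derivatives $\partial\Psi/\partial b_j$ are linearly independent at every $b$. Then for almost every $a$, every $b$ with $\Psi(b)=\Phi(a)$ satisfies
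$$
\operatorname{span}_i\frac{\partial\Phi}{\partial a_i}(a)\ \subseteq\ \operatorname{span}_j\frac{\partial\Psi}{\partial b_j}(b).
$$

*Proof.* Fix $b_0$. By linear independence, there are $l$ test functions whose pairings define a linear map $T$ such that $T\Psi$ has invertible Jacobian at $b_0$. So $T\Psi$ is a diffeomorphism from an open neighborhood $V$ of $b_0$ onto an open set. Countably many such neighborhoods cover $\mathbb R^l$, and it suffices to treat $b$ in one of them.

On the open set $U=\{a:T\Phi(a)\in T\Psi(V)\}$, define the $C^1$ map $B=(T\Psi|_V)^{-1}\circ T\Phi$. (If $l=0$, take $U=\mathbb R^k$ and $B$ constant.) Let
$$
E=\{a\in U:\Phi(a)=\Psi(B(a))\},
$$
which is relatively closed. If $\Phi(a)=\Psi(b)$ with $b\in V$, then $a\in E$ and $b=B(a)$.

Almost every point of $E$ is a Lebesgue density point of $E$. At such a point, every $C^1$ function that vanishes on $E$ has zero gradient, since otherwise $E$ would lie locally in a hypersurface. Apply this to the pairing of $\Phi-\Psi\circ B$ with each test function. We obtain
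$$
\frac{\partial\Phi}{\partial a_i}(a)=\sum_j\frac{\partial B_j}{\partial a_i}(a)\,\frac{\partial\Psi}{\partial b_j}(B(a)),
$$
as required. ∎

### B.2 The Score Span Determines the Class

**Proposition 2.** Let $q$ satisfy Assumption 1, and suppose $W_I^\pi(q)=W_J^\sigma(q)$. Then $I=J$, and there is a chain of swaps from $\sigma$ to $\pi$ that are $I$-admissible for $q$. With all parent sets computed from $q$, the chain has two further properties.

(i) If $\mathrm{pa}_\pi(i)\neq\mathrm{pa}_\sigma(i)$ for some $i\in I$, then the chain contains a Gaussian swap of two nodes that are joined by oppositely directed edges in $\mathcal G_\pi$ and $\mathcal G_\sigma$.

(ii) If $q$ is faithful to $\mathcal G_\pi$ and $\mathcal G_\sigma$ is Markov equivalent to $\mathcal G_\pi$, then each swap either leaves the DAG unchanged or reverses a covered edge. In particular, the chain stays in the Markov equivalence class.

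*Proof.* We use induction on $p$, the case $p=0$ being empty. Let $W$ be the common span and let $n$ be the last node of $\pi$. Let $t_1,\dots,t_m$ be the nodes after $n$ in $\sigma$, in order. For $0\le r\le m$, put
$$
A_r=\mathrm{pre}_\sigma(n)\cup\{n,t_1,\dots,t_r\},\qquad L_r=\log q_{A_r},\qquad g_r=\partial_nL_r .
$$
Then $g_0=s_n^\sigma$, $g_m=s_n^\pi$ and $s_{t_r}^\sigma=\partial_{t_r}L_r$.

Move $n$ to the end of $\sigma$. The $r$-th swap exchanges $n$ and $t_r$, with $K_r=A_r\setminus\{n,t_r\}$ before them. We claim that all these swaps are $J$-admissible, and that $n\in I$ if and only if $n\in J$.

**Case I: $n\notin I$.** Every element of $W$ is free of $x_n$. By Lemma 1(a), $n\notin J$. If $t_r\notin J$, the $r$-th swap is of type (N1). If $t_r\in J$, then $\partial_ns_{t_r}^\sigma=0$, so the swap is of type (N2) by Lemma 1(b).

**Case II: $n\in I$.** The space $\partial_nW$ is one-dimensional, spanned by $\partial_ns_n^\pi$. We show by downward induction on $r$ that $g_r\in W$. This holds for $r=m$. Suppose it holds for some $r\ge1$, and write $t=t_r$. We have
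$$
\partial_tg_r=\partial_n\partial_tL_r=\partial_ns_t^\sigma,\qquad g_r-g_{r-1}=\partial_n\ell_t^\sigma .\tag{3}
$$

If $\partial_tg_r=0$, then $n\notin\mathrm{pa}_\sigma(t)$ by Lemma 1(b). The $r$-th swap is of type (N2), and $g_{r-1}=g_r\in W$.

Suppose $\partial_tg_r\ne0$. Then $t$ is the last node in $\sigma$ on which $g_r$ depends. Since $g_r\in W_J^\sigma(q)$, Lemma 1(c) gives $t\in J$ and
$$
\partial_n\partial_tL_r=d\,\partial_ts_t^\sigma=d\,\partial_t^2L_r\quad\text{for some constant } d\neq0 .
$$
Now both $s_t^\sigma$ and $g_r$ lie in $W$. We have $\partial_ns_t^\sigma\ne0$ by (3). We also have $\partial_ng_r\neq0$ by Lemma 1(a), because $g_r$ is the score of $n$ after the $r$-th swap. As $\partial_nW$ is one-dimensional,
$$
\partial_n\partial_tL_r=c\,\partial_ng_r=c\,\partial_n^2L_r\quad\text{for some constant } c\neq0 .
$$
By Lemma 3, $n$ and $t$ form a Gaussian pair given $K_r$. Consequently $\ell_t^\sigma$ depends on $(x_n,x_t)$ only through $x_t-\beta x_n$, for a constant $\beta$. Thus $\partial_n\ell_t^\sigma=-\beta s_t^\sigma\in W$, and (3) gives $g_{r-1}\in W$.

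At $r=0$ we obtain $s_n^\sigma\in W_J^\sigma(q)$, so $n\in J$ by linear independence. Hence each swap is of type (N2) or (G). This proves the claim.

**Induction step.** Let $\sigma'$ be the resulting order, which ends in $n$. By Lemma 2, $W=W_J^{\sigma'}(q)$. By Lemma 1(c), the elements of $W$ that are free of $x_n$ form the space
$$
W^\pi_{I\setminus\{n\}}(q)=W^{\sigma'}_{J\setminus\{n\}}(q).
$$
These are score spans of the marginal $q_{[p]\setminus\{n\}}$. The induction hypothesis gives $I\setminus\{n\}=J\setminus\{n\}$, so $I=J$. It also gives admissible swaps among the first $p-1$ positions that carry $\sigma'$ to $\pi$.

**Property (i).** Suppose moving $n$ uses a Gaussian swap, and let the last one be with $t=t_r$. Then (3) gives $n\in\mathrm{pa}_\sigma(t)$. The later swaps are of type (N2), so $g_r=g_m=s_n^\pi$, and (3) also gives $t\in\mathrm{pa}_\pi(n)$. This is the required pair.

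Otherwise $\sigma$ and $\sigma'$ have the same parents on $I$. Since $n$ has the same parents in $\sigma'$ and $\pi$, the induction hypothesis supplies the pair.

**Property (ii).** Suppose the current DAG $\mathcal H$ is Markov equivalent to $\mathcal G_\pi$, and let $t$ immediately follow $n$. If $n$ and $t$ are not adjacent, the swap leaves $\mathcal H$ unchanged. Otherwise $n\to t$ in $\mathcal H$, and we show that this edge is covered. We use that $n$ is a sink of $\mathcal G_\pi$.

Any other parent $u$ of $t$ is adjacent to $n$, since the v-structure $n\to t\leftarrow u$ cannot occur in $\mathcal G_\pi$. Any parent $u$ of $n$ is adjacent to $t$, since otherwise $u\to n\leftarrow t$ would be a v-structure of $\mathcal G_\pi$ but not of $\mathcal H$. In both cases $u$ precedes $n$ and $t$, so it is a parent of both.

Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995). By faithfulness, this is the DAG of the swapped order. Once $n$ is last, we apply the induction hypothesis to the marginal, which is faithful to $\mathcal G_\pi$ with the sink $n$ deleted. ∎

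### B.3 Proofs of the Main Statements

*Proof of Theorem 1.* (a) Compose the maps of Lemma 2 along a chain. The result is unique because $b\mapsto f^{\sigma,b}$ is injective.

If $\sigma$ and $\rho$ have the same parents on $I$, then $f^{\sigma,b}=f^{\rho,b}$ for all $b\in\mathbb R^I$ by (1), so $M_\sigma=M_\rho$. Conversely, $M_\sigma=M_\rho$ implies this same identity. Differentiating it at $b=0$ gives $s_i^\sigma(f)=s_i^\rho(f)$ for $i\in I$. The parents then agree by Lemma 1(b).

(b) For each of the finitely many pairs $(\sigma,J)$, apply Lemma 4 to $\Phi(a)=\log f^{\pi,a}$ on $\mathbb R^I$ and $\Psi(b)=\log f^{\sigma,b}$ on $\mathbb R^J$. Its hypothesis holds by (2) and Lemma 1(c). Discard the resulting null sets. Also discard the kernels of the nonzero maps $M_\sigma-M_\rho$.

Take any remaining $a$, and let $(\sigma,b)$ be an explanation of $q=f^{\pi,a}$ with target set $J$. Then
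$$
W_I^\pi(q)\subseteq W_J^\sigma(q),
$$
so $|J|\ge|I|$. The explanations $(\sigma,M_\sigma a)$ from part (a) have their targets inside $I$. They are therefore sparsest and have target set exactly $I$.

Conversely, suppose $|J|=|I|$. Then the two spans are equal. Proposition 2 gives $J=I$ and a chain $\pi=\pi_0,\dots,\pi_N=\sigma$ that is $I$-admissible for $q$.

It remains to transfer this chain to $f=q^{\pi,-a}$. Applying Lemma 2 to $q$ repeatedly, we find vectors $c^{(r)}\in\mathbb R^I$ with $f=q^{\pi_r,c^{(r)}}$ for every $r$. The same lemma then shows that each swap is $I$-admissible for $f$. Hence $\sigma\in[\pi]_I$, and injectivity gives $b=M_\sigma a$. ∎

*Proof of Corollary 1.* Suppose an admissible chain from $\pi$ contains a Gaussian swap, and take the first one. The preceding swaps preserve the mechanisms of the targets. So its two nodes have Gaussian mechanisms in $\pi$ and are adjacent in $\mathcal G$, contrary to the hypothesis. All swaps are therefore neutral, and every $M_\sigma$ is the identity. When $I=[p]$, every explanation is sparsest. ∎

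*Proof of Corollary 2.* If $\mathcal H=\mathcal G_\sigma$ with $\sigma\in[\pi]_I$, then $W_I^\sigma(f)=W_I^\pi(f)$ by Lemma 2. Proposition 2(ii), applied to $f$, gives a chain of covered reversals of types (N1) and (G). For a covered edge $i\to j$ with consecutive endpoints, the law of $(X_i,X_j)$ given all earlier nodes depends only on $X_{\mathrm{pa}(i)}$. So the reversals are of the stated kinds.

Conversely, the endpoints of a covered edge are consecutive in some topological order. Any two topological orders of one DAG are connected by swaps of type (N2). Hence the stated reversals can be realized by an admissible chain, and Theorem 1 applies. ∎

*Proof of Theorem 2.* The implication from right to left follows from (1). For the other direction, let $c\in\mathbb R^J$ be generic and let $f^{\sigma,c}=f^{\pi,c}$. Then $(\sigma,c)$ is a sparsest explanation, so $M_\sigma c=c=M_\pi c$. Theorem 1(b) gives $M_\sigma=M_\pi$, and Theorem 1(a) gives equality of the parents. ∎

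## C Details of Algorithms

*Proof of Proposition 1.* Each round uses at most $|A|$ queries. In both parts we maintain an order $\sigma$ that has $A$ as an initial segment, followed by the deleted nodes in reverse order. Initially $\sigma=\pi$. The last node of $A$ in $\sigma$ always passes with its true shift, so the procedure never gets stuck.

Below, $\ell_i$ and $s_i$ are the log-mechanisms and scores of $q$ in the order $\sigma$, and $L=\log q_A$. If $j$ passes with value $t$, then
$$
\partial_jL=(\partial_j\log f_A)(\,\cdot-te_j).\tag{4}
$$
There are finitely many triples $(\sigma,A,j)$, so we may discard one null set for each.

**(a)** We maintain that $\sigma$ has the true parents on $J$, so that $q=f^{\sigma,c}$. Consider the closed set of $c\in\mathbb R^J$ for which (4) holds with $t=c_j$. Discard those of its points that are not density points. If $j$ is accepted, we can then differentiate (4) in $c_i$, as in the proof of Lemma 4. For $i\in J\cap A$, this gives
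$$
\partial_js_i=0\quad(i\neq j),\qquad \partial_js_j=\partial_j^2L\quad(\text{if } j\in J).
$$
By the first equation, $j$ is not a parent of any node of $J\cap A$. If $j\notin J$, we can therefore move $j$ to the end of $A$ by neutral swaps.

If $j\in J$, let $B$ be the set of nodes of $A$ after $j$. The second equation says that
$$
\log q(x_B\mid x_{A\setminus B})=u+x_jv,
$$
with $u$ and $v$ free of $x_j$. Since $\int e^{u+x_jv}\,dx_B=1$ for almost every $x_j$, strict convexity of the exponential forces $v=0$. So $j$ has no child in $A$, and again neutral swaps move it to the end. In both cases the parents on $J$ are preserved.

**(b)** We maintain that $\sigma$ is a topological order of $\mathcal G$. It suffices to show that a passing node $j$ has no child in $A$. It can then be moved to the end of $A$, and its value is $a_j$.

Apply Lemma 4 to the two sides of (4), as families in $a\in\mathbb R^p$ and $t\in\mathbb R$. The derivative in $t$ is nonzero by Lemma 1(a). For almost every $a$, if $j$ passes then there are constants $\lambda_i$ with
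$$
\partial_js_i=\lambda_ih\quad\text{for all } i\in A,\qquad\text{where } h=\partial_j^2L .
$$
Lemma 1(a) gives $\lambda_j\neq0$, so $h$ is free of all variables after $j$.

Suppose $j$ has a child in $A$, and let $n$ be the last one. Then $\partial_j\partial_nL=\partial_js_n=\lambda_nh$, with $\lambda_n\ne0$. Hence
$$
\lambda_n\partial_jh=\partial_nh=0 .
$$
So $L$ and $\ell_j$ are quadratic in $x_j$. In particular, the mechanism of $j$ is Gaussian, and $h$ is an almost everywhere nonzero function of the variables before $j$.

For each $i\in A$ after $j$, we have $\partial_i\partial_j(\ell_i-\lambda_ihx_ix_j)=0$. Using normalization, we can write
$$
\ell_i=\psi_i+\lambda_ihx_ix_j-\Lambda_i,\qquad \Lambda_i=\log\int e^{\psi_i+\lambda_ihx_ix_j}\,dx_i ,
$$
with $\psi_i$ free of $x_j$. Since $L$ and $\ell_j$ are quadratic in $x_j$, the sum $\sum_i\Lambda_i$ is a polynomial of degree at most two in $x_j$.

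Fix $x$ outside a null set, and draw independent variables $Y_i$ from the mechanisms of these nodes at $x$. The moment generating function of $\sum_i\lambda_ihY_i$ at $u$ is
$$
\exp\sum_i\big[\Lambda_i(x+ue_j)-\Lambda_i(x)\big].
$$
This is the exponential of a polynomial of degree at most two for almost every $u$, and hence for every $u$. So the sum is normal.

Cramér's (1936) theorem states that independent summands of a normal variable are normal or constant. Since $\lambda_nh\neq0$ and $Y_n$ has a density, $Y_n$ is normal. Thus $j\to n$ joins two Gaussian mechanisms of $q$, and therefore of $f$. This contradicts the hypothesis. ∎

## D Proof of the Experiment Bounds

*Proof of Theorem 3.* **Upper bound.** Split a minimum vertex cover of $\mathcal R$ into $\lceil\nu(\mathcal R)/S\rceil$ blocks of size at most $S$. Shift each block once, with values that avoid the null sets of Theorem 2 for every order.

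If candidates with orders $\sigma,\rho$ predict the same outcomes, then they have the same parents on the cover. Suppose their shift vectors differ. By Theorem 1(a), their parents differ somewhere on $I$. Since $W_I^\sigma(f)=W_I^\rho(f)$, Proposition 2(i) gives an edge of $\mathcal R$ that is oriented oppositely in $\mathcal G_\sigma$ and $\mathcal G_\rho$. The parents then differ at both of its endpoints. One endpoint lies in the cover, a contradiction. Finally, $\nu(\mathcal R)\le k-1$.

**Lower bound.** Fewer than $\lceil\nu(\mathcal R)/S\rceil$ experiments target fewer than $\nu(\mathcal R)$ nodes. So they miss both endpoints of some edge of $\mathcal R$. Take two candidates related by the corresponding Gaussian swap. For the target set of each experiment, this swap is of type (N1), so the candidates predict the same outcomes. Their parents on $I$ differ, so their shift vectors differ by Theorem 1.

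**Adaptive strategies.** Let $p=k$, $I=[k]$, and $f=\mathcal N(0,\mathrm{Id}+\mathbf 1\mathbf 1^\top)$. All partial correlations are positive, so every swap is Gaussian. All $k!$ orders are candidates, with distinct shift vectors.

We use the adversary from Lemma 5 of Zhang et al. (2021), which assigns newly targeted nodes to the last free positions. This fixes the parents of all nodes targeted so far, and hence all outcomes. While at most $k-2$ nodes have been targeted, at least two candidates remain.

**Restricted candidates.** Under faithfulness, Proposition 2(ii) keeps the chain in the upper bound inside the Markov equivalence class. The other arguments are unchanged, since the Gaussian example is faithful to every complete DAG. ∎

## E The Noisy Setting

Let $\hat f_N>0$ and $\hat q_N$ be density estimates that converge to $f$ and $q$ in $L^1$ almost surely. Gaussian kernel estimates from $N$ independent samples, with bandwidth $h_N\to0$ and $Nh_N^p\to\infty$, have this property for every density (Devroye, 1983).

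**Proposition 3.** Let $q=f^{\pi,a}$, where $a\in\mathbb R^I$ is generic. Let $(\sigma_N,b_N)$ minimize $\|\hat f_N^{\sigma,b}-\hat q_N\|_1$ to within $1/N$, over all orders $\sigma$ and all $b$ with at most $|I|$ targets. Almost surely, for all large $N$, we have $\sigma_N\in[\pi]_I$ and $b_N$ has target set $I$. Moreover, $b_N-M_{\sigma_N}a\to0$.

*Proof.* Work on the event that both estimates converge. We first show that
$$
c_N\to c\quad\Longrightarrow\quad\|\hat f_N^{\sigma,c_N}-f^{\sigma,c}\|_1\to0 .\tag{5}
$$
Every subsequence has a further subsequence along which all marginals of $\hat f_N$ converge almost everywhere. By Scheffé's lemma, each mechanism then converges in $L^1(\mathbb R)$ for almost every value of its predecessors. The shifted mechanisms converge too, by continuity of translation in $L^1$. Replacing the factors one at a time bounds the norm in (5) by the sum of these conditional distances, integrated against marginals of $f^{\sigma,c}$. Each distance is at most $2$, so dominated convergence proves (5).

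By (5), the objective at $(\pi,a)$ tends to zero. Hence $\hat f_N^{\sigma_N,b_N}\to q$ in $L^1$. From any subsequence, extract one on which $\sigma_N=\sigma$ is constant and $b_N\to b\in[-\infty,\infty]^p$.

Suppose $b$ has an infinite coordinate, and let $j$ be the first one in the order $\sigma$. Apply (5) to the initial segment ending at $j$, with the shift of $j$ set to zero. It shows that the law of $X_j-b_{N,j}$ under $\hat f_N^{\sigma,b_N}$ converges. The law of $X_j$ also converges, which is impossible when $|b_{N,j}|\to\infty$.

So $b$ is finite, and (5) gives $f^{\sigma,b}=q$. Since $b$ has at most $|I|$ targets, Theorem 1 gives $\sigma\in[\pi]_I$ and $b=M_\sigma a$, with target set $I$. Along this subsequence, $b_N$ therefore eventually has target set $I$. As the original subsequence was arbitrary, the proposition follows. ∎
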